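# The planted XY model: exact phase diagram and full replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planted XY model is the posterior of angular synchronization when the signal-to-noise ratio is misspecified. Chen, Huang, Piccioli and Zdeborová asked whether its glassy region is described anywhere by one step of replica symmetry breaking (1RSB). We prove that it is not. At every positive temperature and every bias, the minimizer of the Parisi functional is either a single atom or is supported on an interval, with a positive density in the interior. We determine which case occurs at each point of the phase diagram. In the magnetized region, replica symmetry is exact if and only if the state evolution of approximate message passing has a magnetized fixed point with nonnegative stability coefficient. In the spin glass and mixed phases, no finite number of steps gives the free entropy. For bias $\lambda\le 3/2$ we also show that every nontrivial zero-complexity fixed point of the state evolution of approximate survey propagation is unstable. The main ingredient is a third-derivative inequality for the radial Parisi equation in the plane.

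## I. Introduction

Angular synchronization asks for $N$ phases given noisy measurements of their differences [2]. With Gaussian noise, the posterior is a mean-field XY spin glass with complex couplings. It has two parameters: the true signal-to-noise ratio $\lambda$, which acts as a ferromagnetic bias, and the assumed one $\hat\lambda$, which sets the temperature. The Nishimori line $\lambda=\hat\lambda$ is well understood, and the replica symmetric (RS) solution is exact there [3–5].

Chen, Huang, Piccioli and Zdeborová [1] explored the rest of the plane. They found a spin glass phase and a mixed phase in which approximate message passing (AMP) is unstable, and they computed the 1RSB solution by approximate survey propagation (ASP) [6]. In their numerics ASP is stable in part of the glassy region, unlike in the Sherrington–Kirkpatrick (SK) model. They left open whether 1RSB is exact there.

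The free entropy can be written as a Parisi formula, using the theory of vector spins [7–9] and of ferromagnetic or mismatched terms [10–12]. The question concerns the minimizer of that formula. For Ising spins, work on the minimizer [13–16] culminated in Lopatto's proofs that the de Almeida–Thouless line is exact [17] and that the support is an interval, without and with a field [18, 19]. Pei [20] deduced the vertical ferromagnetic boundary predicted by Toulouse [21]. These proofs use inequalities specific to the one-dimensional Parisi equation. For XY spins the equation is planar, and its Hessian has a transverse eigenvalue that decays only like $1/r$, so those inequalities do not apply.

We determine the structure of the minimizer for all $\lambda,\hat\lambda>0$. From Zhou and Lopatto [16, 18, 19] we take the strategy of excluding gaps in the support by the sign of a third derivative. From [19] we also take the use of the endpoint conditions to control the field, and the derivation of the density. The three estimates that carry out this strategy in the plane are new:

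- a differential inequality preserved by the radial Parisi equation;
- an explicit vector field that makes the third derivative positive on every disk;
- a lower bound on the first atom in a field.

The second uses integration by parts and completion of squares, as in the study of entropy along the heat flow [22]. All computations can be checked by hand.

Section II defines the model and its variational formula. Section III states the phase diagram and treats the RS region. Section IV proves full replica symmetry breaking and the instability of ASP, and Section V discusses the results. The estimates are proved in the appendices.

## II. Definition of the model

The spins $\sigma_1,\dots,\sigma_N$ lie on the unit circle of $\mathbb C=\mathbb R^2$. After a gauge transformation that maps the signal to $(1,\dots,1)$, the posterior is proportional to $e^{\mathcal H}$, where
$$\mathcal H(\sigma)=2\sqrt{\hat\lambda/N}\sum_{i<j}\operatorname{Re}(Y_{ij}\bar\sigma_i\sigma_j),\qquad Y_{ij}=\sqrt{\lambda/N}+W_{ij}.$$
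The $W_{ij}$ are independent standard complex Gaussians. The free entropy is $\Phi=\lim_N N^{-1}\mathbb E\log\int e^{\mathcal H}d\sigma$, with $d\sigma$ the uniform probability measure. We write
$$T=2\hat\lambda,\qquad \gamma=\sqrt{\lambda\hat\lambda},\qquad R=I_1/I_0,$$
where $I_0,I_1$ are modified Bessel functions.

### A. The Parisi formula

For a probability measure $\mu$ on $[0,1]$, let $\alpha(t)=\mu([0,t/T])$. Let $u$ solve, on $[0,T]\times\mathbb R^2$,
$$\partial_tu+\tfrac12\left(\Delta u+\alpha(t)|\nabla u|^2\right)=0,\qquad u(T,\cdot)=\log I_0(|\cdot|).\tag{1}$$
The solution is radial, and we write it as $u(t,r)$. For a field $h\ge0$ put
$$\mathcal P(\mu,h)=u(0,h)-\frac1{2T}\int_0^T t\,\alpha(t)\,dt,\qquad F(h)=\min_\mu\mathcal P(\mu,h).$$

We use the standard properties of (1) [9, 13]. The solution is convex, 1-Lipschitz and at least $\log I_0$. Its spatial derivatives of each positive order are bounded uniformly in $\mu$, and depend continuously on $(t,\mu,T)$. The functional $\mathcal P$ is strictly convex in $\mu$ [9, Theorem 1.2]. Its unique minimizer $\mu_h$, the *Parisi measure*, is therefore weakly continuous in $(T,h)$.

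**Proposition 1.** *The function $F$ is differentiable and strictly concave in $h^2$, and $F'(h)=u_r(0,h)$ with $u$ evaluated at $\mu_h$. For $\lambda,\hat\lambda>0$,*
$$\Phi=\max_{m\ge0}\ \{F(2\gamma m)-\gamma m^2\}.\tag{2}$$
*The maximizer $m_\star$ is unique, and $|N^{-1}\sum_i\sigma_i|\to m_\star$ in probability under the Gibbs measure.*

The proof is in Appendix A. The order parameter of the planted model is the pair $(m_\star,\mu_\star)$, where $\mu_\star=\mu_{2\gamma m_\star}$.

### B. Optimality conditions

Let $dX_t=\alpha(t)\nabla u(t,X_t)\,dt+dB_t$ with $X_0=(h,0)$, where $B$ is a planar Brownian motion. Inside expectations, derivatives of $u$ are evaluated at $(t,X_t)$. Tensors carry the Euclidean norm. Set
$$\Gamma=\mathbb E|\nabla u|^2,\qquad \mathcal N=\mathbb E|\nabla^3u|^2,\qquad \mathcal D=\mathbb E\operatorname{tr}(\nabla^2u)^3,\qquad V=\sum_{ijkl}u_{ij}u_{ikl}u_{jkl}.$$
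Differentiating (1) and applying Itô's formula gives $\Gamma'=\mathbb E|\nabla^2u|^2$ and, for almost every $t$,
$$\Gamma''=\mathcal N-2\alpha\mathcal D,\qquad \mathcal N'=\mathbb E\left[|\nabla^4u|^2-6\alpha V\right],\qquad \mathcal D'=3\,\mathbb E\left[V-\alpha\operatorname{tr}(\nabla^2u)^4\right].\tag{3}$$
On an interval where $\alpha$ equals a constant $s$, we thus have $\Gamma''=\mathbb EK_s$ and $\Gamma'''=\mathbb EJ_s$, where
$$K_s=|\nabla^3u|^2-2s\operatorname{tr}(\nabla^2u)^3,\qquad J_s=|\nabla^4u|^2-12sV+6s^2\operatorname{tr}(\nabla^2u)^4.$$

Linearizing (1) shows that the derivative of $\mathcal P$ in a direction $\delta\alpha$ is $\frac12\int_0^T(\Gamma-t/T)\,\delta\alpha\,dt$. As in the Ising case [14], convexity then implies that $\mu=\mu_h$ if and only if every point of $T\operatorname{supp}\mu$ minimizes
$$t\longmapsto\int_t^T\left(\Gamma(t')-t'/T\right)dt'.\tag{4}$$
The point $T$ is never a minimizer, because $\Gamma(T)<1$. The point $0$ can be one only if $\Gamma(0)=0$, that is, if $h=0$. Hence the Parisi measure satisfies
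$$\Gamma(t)=t/T,\qquad \Gamma'(t)\le1/T\qquad\text{for all }t\in T\operatorname{supp}\mu_h.\tag{5}$$

## III. The phase diagram

### A. Results

Let $X=(h,0)+\sqrt{Tq}\,G$, with $G$ a standard Gaussian vector in $\mathbb R^2$, and let $r=|X|$. The RS equation and its stability coefficient are
$$q=\mathbb E R(r)^2,\qquad c=1-T\,\mathbb E\left[R'(r)^2+R(r)^2/r^2\right].\tag{6}$$
A fixed point of the state evolution of AMP [1] is a solution $(m,q)$ of (6) with $h=2\gamma m$ and $m=\mathbb E[R(r)X_1/r]$. The number $c$ is the coefficient $c_{\rm SE}$ of [1].

We call $\mu$ *full RSB* if
$$\mu=w_-\delta_{q_-}+\varrho(q)\mathbf 1_{(q_-,q_+)}(q)\,dq+w_+\delta_{q_+},$$
where $0\le q_-<q_+<1$, $w_+>0$, and $\varrho$ is smooth and strictly positive on $(q_-,q_+)$.

**Theorem 2 (the model in a field).** *Let $\hat\lambda>0$ and $h\ge0$. If (6) has a solution with $c\ge0$, then $\mu_h=\delta_q$. Otherwise $\mu_h$ is full RSB. In that case $q_-=w_-=0$ when $h=0$, and $q_-,w_->0$ when $h>0$.*

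**Theorem 3 (the planted model).** *Let $\lambda,\hat\lambda>0$. Then $m_\star>0$ if and only if $\lambda>\max(1,1/\hat\lambda)$. There are four phases.*

1. *Paramagnetic. If $\hat\lambda\le1$ and $\lambda\hat\lambda\le1$, then $\mu_\star=\delta_0$.*
2. *Spin glass. If $\hat\lambda>1$ and $\lambda\le1$, then $\mu_\star$ is full RSB with $q_-=0$.*
3. *Ferromagnetic. If $\lambda>\max(1,1/\hat\lambda)$ and state evolution has a fixed point with $m>0$ and $c\ge0$, then $(m_\star,\mu_\star)=(m,\delta_q)$.*
4. *Mixed. At all remaining points $\mu_\star$ is full RSB with $q_->0$. For each $\hat\lambda>1$, this includes all $\lambda>1$ close enough to $1$.*

*In the spin glass and mixed phases, restricting (2) to measures with at most $k+1$ atoms gives a value strictly larger than $\Phi$, for every finite $k$.*

### B. The RS region

We use two facts from Appendix B. First, $u(t,\cdot)$ has positive definite Hessian, and $u_r/r$ is strictly decreasing in $r$. In particular $\mathcal D>0$, and $\mathcal N(t)>0$ for $t>0$. Second,
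$$K_1<0\ \text{ everywhere when } u=\log I_0+\text{const}.\tag{7}$$

**Lemma 4.** *We have $\mu_h=\delta_q$ if and only if $q$ solves (6) with $c\ge0$.*

*Proof.* For $\mu=\delta_q$ these two conditions are exactly (5), so they are necessary. Conversely, $\Gamma''=\mathcal N\ge0$ on $(0,Tq)$. On $(Tq,T)$ we have $u=\log I_0+(T-t)/2$, so $\Gamma''<0$ by (7). Thus $\Gamma'\le\Gamma'(Tq)\le1/T$ everywhere. The function $\Gamma-t/T$ is nonincreasing and vanishes at $Tq$, which therefore minimizes (4). ∎

## IV. Full-RSB analysis

### A. Three estimates

Fix any $\mu$. For $t>0$, let $\rho_t(r)$ be the angular average of the density of $X_t$. We call a pair $(t,s)$ *confined* if $\rho_t\,e^{-su(t,\cdot)}$ is nonincreasing in $r$. This property is preserved when $s$ increases.

**Proposition 5.** *If $0<s\le\alpha(t)$ and $(t,s)$ is confined, then $\mathbb EJ_s>0$ at time $t$.*

**Proposition 6.** *Suppose that $t>0$ and that $\alpha=0$ on $[0,t)$. If $t\Gamma'(t)\ge\Gamma(t)$ and $\mathbb EK_s\le0$ at time $t$, then $(t,s)$ is confined.*

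These are proved in Appendices C and D. The third estimate propagates confinement forward in time.

**Lemma 7.** *Suppose that $(t_0,\alpha(t_0))$ is confined, or that $t_0=h=0$. Then $(t,s)$ is confined for all $t>t_0$ and $s\ge\alpha(t-)$.*

*Proof.* Rotate $X_0$ uniformly, so that $X_t$ has density $\rho_t$. By (1) and Itô's formula, the Girsanov density of $X$ with respect to Brownian motion on $[t_0,t]$ is
$$\exp\Big(\alpha(t-)u(t,B_t)-\alpha(t_0)u(t_0,B_{t_0})-\int_{(t_0,t)}u(t',B_{t'})\,d\alpha(t')\Big).$$
So $\rho_te^{-\alpha(t-)u}$ is obtained from $\rho_{t_0}e^{-\alpha(t_0)u}$ by the heat flow with killing $u\,d\alpha$. When $t_0=h=0$, the initial measure is a point mass at the origin.

Approximate the integral by finite sums. The evolution becomes a sequence of Gaussian convolutions and multiplications by radially decreasing functions. Both preserve radially nonincreasing densities, and this property passes to the limit. ∎

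### B. Exclusion of gaps

Let $t_-\le t_+$ be the extreme points of $T\operatorname{supp}\mu_h$. Suppose that $(t_1,t_2)$ is a gap between two points of this set, with $\alpha=s>0$ on it. By (5), $\Gamma'$ has mean $1/T$ on the gap and is at most $1/T$ at its ends. It therefore attains its maximum over $[t_1,t_2]$ at an interior point $t$, and $\Gamma'(t)\ge1/T$. Since $\Gamma(t)=t_1/T+\int_{t_1}^t\Gamma'$, at this point
$$t\Gamma'(t)\ge\Gamma(t),\qquad \mathbb EK_s=0,\qquad \mathbb EJ_s\le0.\tag{8}$$
For $h=0$, this contradicts Lemma 7 and Proposition 5.

For fixed $h>0$ we argue by continuity in $T$. Let $\mathcal A$ be the set of $T>0$ such that $(t,\alpha(t-))$ is confined for every $t\in(t_-,t_+]$.

*Step 1: if the support is connected, then $T\in\mathcal A$.* There is nothing to prove if $t_-=t_+$. Otherwise $\Gamma=t/T$ on $[t_-,t_+]$. Letting $t\downarrow t_-$ in (3) gives $\mathbb EK_{\alpha(t_-)}=0$ at $t_-$. Also $t_->0$ and $t_-\Gamma'(t_-)=\Gamma(t_-)$. Proposition 6 and Lemma 7 give the claim.

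*Step 2: if $T\in\mathcal A$, the support is connected throughout a neighborhood of $T$.* Otherwise there are $T_n\to T$ and pairs $(t_n,s_n)$ satisfying (8). Along a subsequence they converge to a pair $(t,s)$ that satisfies (8) at $T$, with $\alpha(t-)\le s\le\alpha(t)$.

Since $\Gamma(t)\ge\Gamma(0)>0$, we have $t>0$. Then $\mathbb EK_s=0$ forces $s>0$, so $t\ge t_-$. By (7) it also forces $t\le t_+$. The pair $(t,s)$ is confined: by Proposition 6 if $t=t_-$, and by the definition of $\mathcal A$ if $t>t_-$. Proposition 5 now contradicts (8).

*Step 3: $\mathcal A$ is closed in $(0,\infty)$.* Let $T_n\in\mathcal A$ tend to $T$, and let $t\in(t_-,t_+)$ be a continuity point of $\alpha$. For large $n$, $t$ lies strictly between the extreme support points at $T_n$. Passing to the weak limit shows that $(t,\alpha(t))$ is confined. Such points approach $t_-$, so Lemma 7 gives $T\in\mathcal A$.

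For small $T$, the function $\Gamma-t/T$ is strictly decreasing because $\Gamma'$ is uniformly bounded. The support is then one point, and $T\in\mathcal A$. Steps 1 and 2 show that $\mathcal A$ is open. Hence $\mathcal A=(0,\infty)$, and by Step 2 the support is always connected.

### C. Proof of Theorem 2

By Lemma 4 it remains to describe $\mu_h$ when $t_-<t_+$. We have shown that $\Gamma=t/T$ on $[t_-,t_+]$. By (3) and right-continuity,
$$\alpha=\mathcal N/(2\mathcal D)\qquad\text{on }[t_-,t_+).$$
The expectation of a polynomial in the spatial derivatives of $u$ has time derivative $E_0+\alpha E_1$, where $E_0,E_1$ are expectations of the same kind. Induction therefore shows that $\alpha$ is smooth on $(t_-,t_+)$. Differentiating, and using Proposition 5, we get
$$2\mathcal D\alpha'=\mathcal N'-2\alpha\mathcal D'=\mathbb EJ_{\alpha(t)}>0.$$
At $t_+$ the solution is $\log I_0$ plus a constant. So (7) gives $\alpha(t_+-)<1$, that is, $w_+>0$.

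If $h>0$, then $t_->0$ and $w_-=\mathcal N(t_-)/(2\mathcal D(t_-))>0$. Now let $h=0$. If $t_->0$, then $\Gamma$ is strictly convex on $[0,t_-]$ with $\Gamma(0)=0$ and $\Gamma(t_-)=t_-/T$. This gives $\Gamma'(t_-)>1/T$, contrary to (5). So $t_-=0$, and $w_-=0$ because $\nabla^3u(0,0)=0$. ∎

### D. Proof of Theorem 3

By Proposition 1, the function in (2) is strictly concave in $m^2$. Its derivative in $m^2$ at zero is $\gamma(2\gamma\chi-1)$, where $\chi=u_{rr}(0,0)$ for the measure $\mu_0$. Thus $m_\star>0$ if and only if $2\gamma\chi>1$.

If $\hat\lambda\le1$, Lemma 4 gives $\mu_0=\delta_0$ and $\chi=1/2$. The condition becomes $\lambda\hat\lambda>1$.

If $\hat\lambda>1$, Lemma 4 excludes $\delta_0$. The argument above gives $t_-=0$, so $\mu_0$ is full RSB. Then $\Gamma'(0)=2\chi^2=1/T$, and $2\gamma\chi=\sqrt\lambda$. This proves the threshold and items 1 and 2.

Suppose that state evolution has a fixed point with $m>0$ and $c\ge0$. Then $\mu_{2\gamma m}=\delta_q$ and $F'(2\gamma m)=m$, so $m=m_\star$ by concavity. Conversely, if $m_\star>0$ and $\mu_\star=\delta_q$, then $(m_\star,q)$ is such a fixed point. Theorem 2 now gives items 3 and 4. When $\hat\lambda>1$ and $\lambda\downarrow1$, uniqueness gives $m_\star\to0$ and $\mu_\star\to\mu_0$, so $\mu_\star$ is eventually not a single atom.

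Finally, measures with at most $k+1$ atoms form a compact set. In the two glassy phases this set does not contain the unique minimizer at $h=2\gamma m_\star$, which gives the last assertion. ∎

### E. Approximate survey propagation

The 1RSB solution of [1] corresponds to $\mu=s\delta_q+(1-s)\delta_{q+\Delta}$ and $h=2\gamma m$. Put $t_0=Tq$ and $t_1=T(q+\Delta)$. The fixed point equations of the state evolution of ASP read
$$m=u_r(0,h),\qquad \Gamma(t_0)=t_0/T,\qquad \Gamma(t_1)=t_1/T.$$
The replicated free entropy of [1] equals $s(\mathcal P-\gamma m^2-\hat\lambda/2)$. The complexity and the stability coefficient defined there are consequently
$$\Sigma=-\frac{s^2}2\int_{t_0}^{t_1}(\Gamma-t/T)\,dt,\qquad c_{\rm ASP}=1-T\Gamma'(t_0).$$
The equilibrium value of $s$ is selected by $\Sigma=0$.

**Theorem 8.** *Let $0<\lambda\le3/2$ and $\hat\lambda>0$. Every such fixed point with $\Delta>0$, $0<s<1$ and $\Sigma=0$ has $c_{\rm ASP}<0$.*

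*Proof.* Suppose first that $m>0$. Put $\eta=h^2/t_0=2\lambda m^2/q$ and $z=h|X_{t_0}|/t_0$, so that $\mathbb Ez^2=\eta^2+2\eta$. Averaging over the angle gives $m=\mathbb E[u_r(t_0,|X_{t_0}|)R(z)]$. By Cauchy–Schwarz, the bound (B1) below and Jensen's inequality,
$$\eta\le2\lambda\,\mathbb ER(z)^2\le\frac{3(\eta^2+2\eta)}{\eta^2+2\eta+4}.$$
Hence $\eta\le2$. Since $R(z)\le z/2$, the density $\rho_{t_0}\propto e^{-r^2/2t_0}I_0(hr/t_0)$ is nonincreasing, and $(t_0,s)$ is confined.

Whether or not $m=0$, Lemma 7 and Proposition 5 now show that $\Gamma'$ is strictly convex on $[t_0,t_1]$. The function $\Gamma-t/T$ vanishes at both ends and has integral zero, so its derivative has two interior zeros. Strict convexity gives $\Gamma'(t_0)>1/T$. ∎

## V. Discussion

The glassy phases of the planted XY model are full RSB at every point, which answers the question raised in [1]. The boundary of the RS region is given exactly by the stability criterion used there. The boundary between the spin glass and mixed phases is the line $\lambda=1$, whereas the RS approximation tends to $4/\pi$ at low temperature. An overconfident posterior therefore starts to correlate with the signal at the same threshold as the Bayes-optimal one.

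Theorem 8 covers the parameters of the ASP experiments in [1]. It rules out a positive $c_{\rm ASP}$ at an exact zero-complexity fixed point, so it disagrees with the stable window reported there. The proof shows that $c_{\rm ASP}=O(\Delta^2)$ for small $\Delta$, which may make its sign hard to resolve numerically.

Our results concern the free entropy, the magnetization and the Parisi measure at positive temperature. We do not prove that the overlap of the unperturbed Gibbs measure converges in law to $\mu_\star$. The statements on AMP and ASP concern their stability coefficients, and not the iterates at finite $N$.

## Appendix A: Free entropy computation

We prove Proposition 1. Let $M=N^{-1}\sum_i\sigma_i$. Up to a term independent of $\sigma$, the Hamiltonian is $\gamma N|M|^2+\sqrt{\hat\lambda}\,H_N$. Here $H_N$ is centered Gaussian with covariance $N\xi(Q)$, where $Q$ is the real $2\times2$ overlap matrix and
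$$\xi(Q)=(Q_{11}+Q_{22})^2+(Q_{12}-Q_{21})^2.$$
On positive semidefinite matrices $\xi=(\operatorname{tr}Q)^2$ is convex, and on self-overlaps it equals $1$.

First replace the term $\gamma N|M|^2$ by a field. Let $P_1$ be the probability measure on the circle proportional to $e^{h\operatorname{Re}\sigma}$. By [8, Theorem 1.1 and (1.14)], with $\theta=\hat\lambda/2$,
$$-\lim_N\frac1N\mathbb E\log\int e^{\sqrt{2\theta}H_N-N\theta}\,dP_1^{\otimes N}=\sup_{\mathsf q}\Big\{\psi(\mathsf q)-\theta\int_0^1\xi^*(\mathsf q/\theta)\Big\}.$$
The supremum is over bounded nondecreasing paths of positive semidefinite matrices. The dual $\xi^*$ is taken over the positive semidefinite cone, so $\xi^*(\mathsf q)=\lambda_{\max}(\mathsf q)^2/4$. The functional $-\psi$ is the free entropy of one spin in a Ruelle cascade field of covariance $2\mathsf q$, with half the variance subtracted in the exponent. The derivative of $\psi$ is a conditional mean of the one-spin overlap matrix, which is positive semidefinite with trace at most one [8, Section 5].

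It follows that replacing $\mathsf q$ by $\lambda_{\max}(\mathsf q)\,\mathrm{Id}$ does not decrease the functional. For $\mathsf q=\hat\lambda\zeta\,\mathrm{Id}$ the penalty is $\frac{\hat\lambda}2\int\zeta^2$, and by the trace bound, truncating $\zeta$ at $1$ does not decrease it either. If $\zeta$ is the quantile function of $\mu$, the cascade recursion gives $-\psi=u(0,h)-\hat\lambda-\log I_0(h)$. Collecting terms, the free entropy in the field $h$ is $F(h)$.

Now use
$$e^{\gamma N|M|^2}=\frac{\gamma N}{\pi}\int_{\mathbb R^2}e^{2\gamma N\,m\cdot M-\gamma N|m|^2}\,dm.$$
The finite-$N$ free entropy is 1-Lipschitz in the field and satisfies Gaussian concentration. Laplace's method then gives (2).

For each $\mu$, the ratio $u_r/r$ is strictly decreasing by Appendix B, so $\mathcal P(\mu,h)$ is strictly concave in $h^2$. The same holds for the attained minimum $F$, and so $m_\star$ is unique. The envelope theorem gives the derivative of $F$. It also gives $\partial_\gamma\Phi=m_\star^2$ at fixed $\hat\lambda$. Differentiability in $\gamma$, Gaussian concentration and the Chernoff bound imply $|M|^2\to m_\star^2$ in probability. ∎

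## Appendix B: Shape of the solution

We need three facts about $R$:
$$R'=1-R/z-R^2,\qquad R(z)/z\text{ is strictly decreasing},\qquad R(z)\le z/\sqrt{z^2+4}.\tag{B1}$$
The first is Bessel's equation. The second follows from $R(z)/z=\sum_n2/(z^2+j_n^2)$, where the $j_n$ are the positive zeros of the Bessel function of order zero. The third is due to Amos [23].

For a smooth radial function $u$ with $u_{rr}>0$, and a number $s\ge0$, define
$$A=\frac{u_r}r,\qquad C=u_{rr},\qquad Z=-\frac{(C+A)_r}{rC},$$
$$x=\frac CA,\qquad y=1-x,\qquad p=-\frac{rC_r}A,\qquad \omega=\frac{r^2C_{rr}}A,\qquad a=sr^2A.$$
The Hessian of $u$ has eigenvalues $C$ and $A$. With $D=r\partial_r$,
$$DA=-yA,\qquad Dx=xy-p,\qquad Dp=(1+y)p-\omega,\qquad r^2Z=(p+y)/x.\tag{B2}$$
At the point $(r,0)$, the nonzero higher derivatives are, up to permutation of indices,
$$u_{111}=C_r,\quad u_{122}=A_r,\quad u_{1111}=C_{rr},\quad u_{1122}=A_{rr},\quad u_{2222}=3A_r/r.$$
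Hence
$$K_s=\frac{A^2}{r^2}\left[p^2+3y^2-2a(1+x^3)\right],\qquad J_s=\frac{A^2}{r^4}\,\mathcal J,\tag{B3}$$
$$\mathcal J=\omega^2+6(p-2y)^2+9y^2-12a\left[xp^2+(2+x)y^2\right]+6a^2(1+x^4).$$

Call $u$ *$s$-admissible* if $C>0$, $Z\ge0$, $Z(0)>0$, and $Z-sA$ is nonincreasing.

**Lemma B.1.** *If $u$ is $s$-admissible, then for $r>0$*
$$0<x<1,\qquad -y\le p\le\min(3y,1),\qquad p<\tfrac{15}4x,\tag{B4}$$
$$x\omega\ge p^2+py-3xy+ax^2y.\tag{B5}$$
*Moreover $u$ is $s'$-admissible for all $0\le s'\le s$.*

*Proof.* The identity $(r^3A_r)_r=-r^3CZ$ gives $A_r<0$. This proves $x<1$ and the last assertion. The bound $p\ge-y$ is $Z\ge0$. By (B2), the inequality $D(Z-sA)\le0$ is (B5).

Put $\nu=p/x$ and $e=y/x$. Both vanish at $r=0$. By (B2) and (B5),
$$De=\nu(1+e)-e,\qquad D\nu\le\nu+e(3-\nu).$$
For $\Theta=\nu-15e/(5+3e)$ this yields
$$D\Theta\le\Big[1-e-\frac{75(1+e)}{(5+3e)^2}\Big]\Theta-\frac{e^2(150-90e+54e^2)}{(5+3e)^3}.$$
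The bracket is negative and the last fraction is positive. So $D\Theta<0$ wherever $\Theta\ge0$ and $r>0$. Since $\Theta(0)=0$, we get $\Theta<0$ for $r>0$. Thus
$$p<\frac{15xy}{5x+3y}\le\min(3y,1).$$
If $\nu$ reached $15/4$, then at the first such radius $\Theta<0$ would give $e>5$. Then $D\nu\le\frac34(5-e)<0$ there, which is impossible. ∎

For $u=\log I_0$ we have $C+A=1-u_r^2$, so $Z=2A$. By (B1) this function is 1-admissible.

*Proof of (7).* Here $p+y=2ax$, so $\nu=2a-e$ and
$$D\nu=2a(1+x)-\nu(1+e)+e.$$
This is positive wherever $\nu\le0$ and $r>0$, so $p\ge0$. By (B4), $x(p^2+3y^2)\le p+\frac34y<2ax$, and (B3) gives $K_1<0$ for $r>0$. At the origin $K_1=-4A^3<0$. ∎

**Lemma B.2.** *For every $\mu$ and $t$, the solution $u(t,\cdot)$ of (1) is $\alpha(t)$-admissible.*

*Proof.* Suppose first that $\mu$ has finite support. In backward time $\alpha$ only decreases. By Lemma B.1 it is enough to show that $s$-admissibility is preserved on an interval $0\le\tau\le\tau_0$ by
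$$u_\tau=\tfrac12(\Delta u+su_r^2).$$
The solution is $s^{-1}\log\mathbb Ee^{su(\cdot+G)}$ with $G$ Gaussian of covariance $\tau\,\mathrm{Id}$, or $\mathbb Eu(\cdot+G)$ if $s=0$. This formula preserves $C>0$.

*Behavior at infinity.* Uniformly in $\tau\le\tau_0$,
$$u=r-\tfrac12\log r+c_\tau+\epsilon(r),\qquad \partial_r^n\epsilon=O(r^{-1-n})\quad(n\ge0).\tag{B6}$$
This holds for $\log I_0$. To see that it is preserved, write
$$u((r,0)+G)=r-\tfrac12\log r+c_0+G_1+E(r,G).$$
On $|G|\le r/2$ we have $|\partial_r^nE|\le C_n(1+|G|^2)r^{-1-n}$. For all $G$, the function $E$ is $O(1+|G|)$ and has bounded derivatives in $r$. The event $|G|>r/2$ has Gaussian tail probability, so (B6) follows by differentiating under the expectation.

In particular $C\sim1/(2r^2)$, $Z\sim2/r$ and $p/x\to2$, uniformly in $\tau$.

*Evolution.* Let $\mathcal L=\frac12\partial_r^2+b\,\partial_r$, with $b=\frac3{2r}+\frac{C_r}C+su_r$. Differentiating the equation gives
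$$Z_\tau=\mathcal LZ-Z^2+s\left[(A+2C)Z+2A_r^2/C\right],$$
$$A_\tau=\mathcal LA+(C-A)Z+A_r^2/C+sA^2.$$
Therefore $U=Z-sA$ solves
$$U_\tau=\mathcal LU-U^2+sS,\qquad S=CZ+A_r^2/C.$$
From (B2),
$$DS=C\,DU-sACy-\frac{A}{r^2x}\Big[\Big(p-\frac y2\Big)^2+y^2\Big(\frac{15}4-\frac px\Big)\Big].\tag{B7}$$

*Maximum principle.* The conditions $Z>0$ and $p<15x/4$, for all $r\geq0$, hold at $\tau=0$. By (B6) they are open in $\tau$. Let $\tau_*$ be the supremum of the times up to which they hold.

On $[0,\tau_*]$ we have $y\ge0$, because $(r^3A_r)_r=-r^3CZ$. So (B7) gives $S_r\le CU_r$, and
$$(U_r)_\tau\le\mathcal L(U_r)+(b_r-2U+sC)\,U_r.$$
By (B6), the last coefficient is bounded above, and $U_r\to0$ at infinity uniformly in $\tau$. Also $U_r=0$ at $r=0$, and $U_r\le0$ at $\tau=0$. The maximum principle gives $U_r\le0$ on $[0,\tau_*]$.

Then $Z=U+sA$ is nonincreasing, and hence positive by (B6). So $u$ is $s$-admissible at $\tau_*$. By Lemma B.1 both strict conditions still hold there, and therefore $\tau_*=\tau_0$.

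*General measures.* Approximate $\mu$ by finitely supported measures with $\alpha_n\ge\alpha$. By (B4), in the limit $A$ is nonincreasing and $r^{15/4}C$ is nondecreasing. As $u\ge\log I_0$, we have $C(0)=A(0)>0$, and so $C>0$ everywhere. The conditions $Z\ge0$ and $(Z-\alpha(t)A)_r\le0$ now pass to the limit. If $Z(0)=0$, then $Z\equiv0$ and $A$ is constant, contradicting $|\nabla u|\le1$. ∎

## Appendix C: Positivity of the third derivative

We prove Proposition 5. A nonincreasing radial density is a mixture of indicators of disks. By Lemma B.2 it therefore suffices to show that, for $s>0$ and every $s$-admissible $u$,
$$\int_0^{L}J_s\,e^{su}\,r\,dr>0\qquad\text{for all }L>0.\tag{C1}$$

### 1. The vector field

Let $f=g(x)+\ell(x)p$, with $g$ and $\ell$ given in the table. Primes denote derivatives in $x$, and $k=12x-\ell'$. The columns $j$ and $\bar p$ are used below.

| range of $x$ | $\ell$ | $g$ | $k$ | $j$ | $\bar p$ |
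|---|---|---|---|---|---|
| $[2/3,1]$ | $6x^2-2$ | $\frac{14}3y-\frac{11}2y^2$ | $0$ | $0$ | $3y$ |
| $[1/3,2/3]$ | $\frac23(3x-1)^2$ | $\frac73x-\frac{11}{18}$ | $4$ | $0$ | $1$ |
| $[1/4,1/3]$ | $0$ | $2x-\frac12$ | $12x$ | $2$ | $1$ |
| $[0,1/4]$ | $0$ | $0$ | $12x$ | $6$ | $1$ |

The functions $g$ and $\ell$ are continuous, with $\ell\ge0$ and $g\ge\ell y$. Since $p\ge-y$, we have $f\ge0$. Moreover $f$ is locally Lipschitz in $r$ and vanishes at $r=0$. For almost every $r$,
$$r^2J_se^{su}-D\left(sA^3fe^{su}\right)=\frac{A^2e^{su}}{r^2}\,P,\qquad P=\mathcal J-a(Df-3yf+af).$$
Integrating against $dr/r$ proves (C1), provided $P>0$.

### 2. Reduction to one variable

By (B2),
$$\begin{aligned}P={}&\omega^2+a\ell\omega+6(p-2y)^2+9y^2+a^2\left[6+6x^4-g-\ell p\right]\\&-a\left[kp^2+12(2+x)y^2+p\big(xy\ell'+(1-2y)\ell-g'\big)+xyg'-3yg\right].\end{aligned}$$
Put $\kappa=j+ka\ge0$. Completing a square and using (B5),
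$$\omega^2+a\ell\omega\ge x\kappa\,\omega-\tfrac14(x\kappa-a\ell)^2\ge\kappa\,(p^2+py-3xy+ax^2y)-\tfrac14(x\kappa-a\ell)^2.$$
Insert this bound, which cancels the term $-akp^2$. Also use $\ell p\le\ell\bar p$, from (B4), in the coefficient of $a^2$. The remaining terms containing $p$ are
$$(6+j)p^2+p\,[aB-(24-j)y],\qquad B=ky+g'-xy\ell'-(1-2y)\ell.$$
Minimizing over $p\in\mathbb R$ gives $P\ge P_0y^2-P_1ay+P_2a^2$, where
$$P_0=33-\frac{(24-j)^2}{4(6+j)}-\frac{3jx}y-\frac{j^2x^2}{4y^2},$$
$$P_1=12(2+x)y+3kx+xg'-3g-jx^2+\frac{jx(xk-\ell)}{2y}-\frac{24-j}{2(6+j)}B,$$
$$P_2=6+6x^4+kx^2y-\frac{(xk-\ell)^2}4-g-\ell\bar p-\frac{B^2}{4(6+j)}.$$
It remains to check that $P_0,P_2>0$ and $P_1<2\sqrt{P_0P_2}$.

### 3. The four ranges

*Range $[2/3,1]$.* Here $0\le y\le1/3$, $P_0=9$ and $B=-\frac{26}3+19y-6y^2$. We find
$$P_1=\tfrac{38}3-\tfrac13y+\tfrac{11}2y^2,\qquad P_2=\tfrac{263}{54}-\tfrac{53}{18}y+\tfrac{81}8y^2+\tfrac72y^3-\tfrac92y^4,$$
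$$36P_2-P_1^2=\left(\tfrac{134}9-\tfrac{878}9y+\tfrac{4051}{18}y^2\right)+y^3\left(\tfrac{389}3-\tfrac{769}4y\right).$$
The first bracket has negative discriminant, and the second is positive.

*Range $[1/3,2/3]$.* Put $v=3x-1\in[0,1]$. Then $P_0=9$, $B=5-\frac{20}9v-\frac29v^2$, and
$$P_1=\tfrac{233}{18}+\tfrac29v-\tfrac89v^2\le\tfrac{311}{24}<13,$$
$$36P_2=\tfrac{1019}6-\tfrac{326}{27}v^2+\tfrac{536}{27}v^3-\tfrac{38}{27}v^4\ge\tfrac{1019}6-\tfrac{326}{27}v^2+\tfrac{498}{27}v^3>169.$$
The last cubic is minimal at $v=326/747$, where it exceeds $169.06$.

*Range $[1/4,1/3]$.* Here $B=12xy+2$, and
$$P_0=\frac{143}8-\frac{6x}y-\frac{x^2}{y^2},\qquad P_1=\frac{91}4-\frac{65}2x+\frac{77}2x^2+\frac{12x^3}y,$$
$$P_2=\tfrac{51}8-\tfrac72x-3x^2+21x^3-\tfrac{93}2x^4.$$
On this range $P_0$ and $P_2$ are concave and $P_1$ is convex. So it suffices to check the endpoints:

| $x$ | $P_0\ge$ | $P_2\ge$ | $2\sqrt{P_0P_2}\ge$ | $P_1\le$ |
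|---|---|---|---|---|
| $1/4$ | $15.76$ | $5.45$ | $18.5$ | $17.29$ |
| $1/3$ | $14.62$ | $5.07$ | $17.2$ | $16.87$ |

*Range $[0,1/4]$.* Here $B=12xy$, and
$$P_0=\frac{105}4-\frac{18x}y-\frac{9x^2}{y^2},\qquad P_1=24-21x+27x^2+\frac{36x^3}y,$$
$$P_2=6+12x^3-42x^4-3x^2y^2\ge6-\tfrac{27}{256}>5.89.$$
The function $2\sqrt{5.89\,P_0}-P_1$ is concave. It exceeds $24.8-24$ at $x=0$, and $21.29-21.19$ at $x=1/4$.

Thus $P>0$ in all cases. ∎

## Appendix D: The first atom in a field

We prove Proposition 6. Since $\mathcal N(t)>0$, the hypotheses force $s>0$. Replace $u$ by $su(t,\sqrt t\,\cdot)$ and $h$ by $h/\sqrt t$. We may then take $t=s=1$, and
$$\beta(r):=\partial_r\log\rho=hR(hr)-r.$$
We must show that $u_r\ge\beta$. Suppose instead that $u_r(r_0)<\beta(r_0)$ for some $r_0>0$.

Write $\eta=h^2$, $z=hr$ and $w=2R(z)/z$. By (B1), $w$ decreases from $1$, and $R(z)^2+w^2\le1$. Since $\beta/r=\eta w/2-1$, we have $\eta>2$, and $\beta\ge0$ on $[0,r_0]$. Put $\varepsilon=1-2/\eta\in(0,1)$ and $A_0=A(r_0)$. Then
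$$A_0\le\eta\varepsilon/2,\qquad u_r(r_0)\le h\,\varepsilon^{3/2}.\tag{D1}$$
For the second bound, put $\delta=2/\eta$. At $r_0$, two applications of the arithmetic–geometric mean inequality give
$$\beta^2/\eta\le(1-w^2)(1-\delta/w)^2\le(1-\delta^{2/3})^3\le\varepsilon^3.$$

Let $\langle\phi\rangle=\mathbb E[A^2\phi]/\mathbb EA^2$ and $\Lambda=\langle y^2/z^2\rangle$. By (B3), the hypotheses imply
$$\langle r^2\rangle\le\langle1+x^2\rangle,\qquad 3\eta\Lambda\le\langle2A(1+x^3)\rangle.\tag{D2}$$
For Lipschitz $\phi$ with $\phi(0)=0$, integration by parts gives
$$\langle\phi_r+\phi/r+\phi\,(\beta-2y/r)\rangle=0.\tag{D3}$$

### 1. A lower bound on $\Lambda$

Take $\phi=r$ in (D3). With the first inequality of (D2), this gives $\langle zR(z)\rangle\le\langle y^2\rangle\le\langle y\rangle$. Taking $\phi=hR(z)$ gives $\eta\langle1-yw\rangle=\langle zR(z)\rangle$. Together these yield
$$\langle y(w-w_*)\rangle\ge\langle x\rangle,\qquad w_*=1-1/\eta=(1+\varepsilon)/2.$$
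Next, $1/z\ge\vartheta(w):=w/(2\sqrt{1-w^2})$. The function $\vartheta$ is convex and satisfies $\vartheta'\ge2\vartheta$. Its tangent at $w_*$ gives
$$\langle y/z\rangle\ge\vartheta_*\langle y\rangle+2\vartheta_*\langle x\rangle=\vartheta_*(1+\langle x\rangle),\qquad \vartheta_*=\vartheta(w_*).$$
Hence
$$\Lambda\ge\vartheta_*^2\,(1+2\langle x\rangle),\qquad \vartheta_*^2=\frac{(1+\varepsilon)^2}{4(1-\varepsilon)(3+\varepsilon)}.\tag{D4}$$

### 2. An upper bound on $\Lambda$

Take $\phi=r(A-A_0)_+$ in (D3). Since $\beta\ge0$ on its support,
$$\left\langle\big[A(2-3y)-2xA_0\big]\mathbf 1_{r<r_0}\right\rangle\le0.$$
Subtract twice this quantity from the right side of the second inequality in (D2). For $r<r_0$ we have $A\le u_r(r_0)/r$, and by (D1) the integrand becomes
$$2A(3y^2-y^3)+4xA_0\le4Ay+4xA_0\le\eta\left(4\varepsilon^{3/2}y/z+2\varepsilon x\right).$$
For $r\ge r_0$ the integrand is $2A(1+x^3)\le\eta\varepsilon(1+x)$. For any $b\ge\varepsilon$, both expressions are at most
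$$\eta\left[\frac{4\varepsilon^3}b\,\frac{y^2}{z^2}+b(1+2x)\right].$$
Combining this with (D4), we obtain
$$\left(3-4\varepsilon^3/b\right)\vartheta_*^2\le b\qquad\text{for all }b\ge\varepsilon.\tag{D5}$$

### 3. The contradiction

If $\varepsilon\le2/3$, take $b=\varepsilon$. Then (D5) reads
$$3-6\varepsilon+7\varepsilon^2-4\varepsilon^3-4\varepsilon^4\le0.$$
This polynomial is decreasing for $\varepsilon\geq0$ and equals $11/81$ at $2/3$, a contradiction.

If $\varepsilon\ge2/3$, then $\vartheta_*^2\ge25/44$, so $b=2\varepsilon^{3/2}\vartheta_*$ is at least $\varepsilon$. Now (D5) gives $9\vartheta_*^2\le16\varepsilon^3$, that is,
$$9(1+\varepsilon)^2\le64\,\varepsilon^3(1-\varepsilon)(3+\varepsilon)\le\tfrac{27}4(3+\varepsilon).$$
This fails for $\varepsilon\ge2/3$. Hence $u_r\ge\beta$ everywhere. ∎
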